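\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\sens}{\operatorname{sens}}
\newcommand{\HomNC}{\textnormal{\textsc{HomNC}}}

\title{The Sensitivity of Homogeneous Network Caching is Doubly Exponential
in the Number of Users, with Base $3/2^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In homogeneous network caching (\HomNC{}), contents of unit size are placed in $C$ caches so as to maximize the hit rate of $U$ users. Pint\'er and Stangl showed that the problem is fixed-parameter tractable in $C$, and hence in $U$, because at most $2^U$ caches remain after merging those with the same users. We ask how many contents must be moved to keep an allocation exactly optimal when one cache gains one slot. In terms of $C$ the worst case is $C^{(1/2+o(1))C}$, which suggests about $\exp(2^U)$ in terms of $U$. We prove that the answer is instead $\exp(\theta^{U+o(U)})$, where $\theta=3/2^{2/3}=1.889\ldots$ is a constant known from fast matrix multiplication. For integer demands with sum $W$, the proof gives a randomized algorithm with running time $(2^U|I|)^{O(\theta^U)}W^{O(1)}$. Here $\theta$ cannot be lowered unless 3-SAT with $n$ clauses has a randomized $2^{O(n^{1-\delta})}$-time algorithm for some $\delta>0$. Finally, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, \HomNC{} has no kernel of size $2^{O(U)}$ and no polynomial kernel in $C+U$.
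\end{abstract}

\section{Introduction}

A single cache is easy to enlarge. Its best allocation consists of the most valuable contents, so an additional slot receives the next content and nothing else changes. The analogous inclusion property of replacement policies is a classical tool for sizing memories \cite{mattson}. In a network, where a user may reach several caches \cite{femto}, the property fails. The new slot can make a copy elsewhere redundant, and the space released there can cause further changes. Every change is a transfer of data, so one would like to know how far such a cascade can go.

We study this question for \HomNC{}, the network-caching problem with contents of unit size. Ganian, Mc Inerney and Tsigkari \cite{gmt} showed that its parameterizations by
\[
  C,\qquad C+U,\qquad C+\lambda,\qquad U,\qquad U+K,\qquad \vc(G)
\]
are equivalent under parameterized reductions. In this list $C$ and $U$ count caches and users, $K$ is the largest capacity, $\lambda$ is the largest number of contents requested by one user, and $\vc(G)$ is the vertex-cover number of the user--cache graph. Pint\'er and Stangl \cite{ps} recently proved that all six are fixed-parameter tractable. They solve an $n$-fold integer program with one coupling row per cache, and they reach the parameter $U$ by merging caches with equal neighborhoods, which leaves up to $2^U$ coupling rows.

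For a parameter $\mathsf p$, let the \emph{sensitivity} $\sens_{\mathsf p}(k)$ be the largest number of contents that have to be moved to restore optimality after one slot is added, over all instances with $\mathsf p\le k$. The catalog may be arbitrarily large. The program of Pint\'er and Stangl, combined with standard bounds \cite{ehk}, shows that the sensitivity is finite and that $\log\sens_U(k)=O(k2^k)$. Do all $2^U$ kinds of caches really contribute to this exponent? They do not, and the correct base is
\[
  \theta=\frac{3}{2^{2/3}}=1.8898\ldots.
\]

\begin{theorem}[Main theorem]\label{thm:main}
For each of the parameters $\mathsf p\in\{U,\ U+K,\ \vc(G)\}$, as $k\to\infty$,
\[
  \theta^{\,k-O(\sqrt k)}\ \le\ \log_2\sens_{\mathsf p}(k)\ \le\ O(k\,\theta^k).
\]
\end{theorem}

For the upper bound we build the set of users who see a content by repeated disjoint unions. In every such union, either one part contains at most a third of all users, or the result contains more than two thirds of them. There are at most $2\theta^U$ sets of these sizes, and once their constraints are set aside, what remains is a matching problem. For the lower bound we need about $\theta^U$ disjoint unions that cannot be confused with one another. These are supplied by a construction of Coppersmith and Winograd \cite{cw}. We connect them through a permutation network, using only $O(\log U)$ of the users, and thereby encode an arbitrary system of linear equations of size $\theta^{U-o(U)}$.

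Earlier methods do not determine the base. General sensitivity bounds for integer programs \cite{cgst,ehk} are exponential in the number of rows, as they must be \cite{bjl}, and here there are $2^U$ rows. In the other direction, addressing $n$ objects by subsets of $O(\log n)$ points is a familiar source of doubly exponential lower bounds \cite{cpp}. Applied directly, it needs separate addresses for the two parts of a union and gives only the base $\sqrt2$. Our count of small and large sets is borrowed from the slice-rank bound for tricolored sum-free sets \cite{slice}. Our treatment of matching problems with few additional rows follows Lassota and Ligthart \cite{ll}.

The other three parameters behave differently. The lower bounds below come from a theorem of Alon and V\~u \cite{av}.

\begin{theorem}\label{thm:caches}
Both $\sens_C(k)$ and $\sens_{C+\lambda}(k)$ are $k^{(1/2+o(1))k}$. Moreover,
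$2^{\Omega(k)}\le\sens_{C+U}(k)\le k^{(1/2+o(1))k}$.
\end{theorem}

The two halves of the proof of Theorem~\ref{thm:main} also have algorithmic consequences. Write $|I|$ for the binary length of the input. The \emph{demand} of a user for a content is the user's weight times the request probability. For comparison, the bound obtained from \cite{ps} is $2^{O(U4^U)}|I|^{O(1)}$.

\begin{corollary}\label{cor:time}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item \HomNC{} can be solved deterministically in time $2^{O(U^22^U)}|I|^{O(1)}$.
\item If the demands are integers with sum $W$, it can be solved with bounded error in randomized time $(2^U|I|)^{O(\theta^U)}W^{O(1)}$.
\item If \textup{(b)} holds with some $\eta\in[1,\theta)$ in place of $\theta$, even just for demands in $\{0,1,2,3\}$, then 3-SAT with $n$ clauses can be solved in randomized time $2^{O(n^{1-\delta})}$ for some $\delta>0$.
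\end{enumerate}
\end{corollary}

The bound in (b) is $\exp(\theta^{U+o(U)})$ whenever $\log(|I|W)\le2^{o(U)}$, but it is not a fixed-parameter bound.

\begin{corollary}\label{cor:kernel}
Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, \HomNC{} has no kernel of size $2^{O(k)}$ for $k\in\{U,\ U+K,\ \vc(G)\}$, and no kernel of size $k^{O(1)}$ for $k\in\{C,\ C+U,\ C+\lambda\}$.
\end{corollary}

Section~\ref{sec:definitions} gives the model and the tools. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and the other three statements in Section~\ref{sec:consequences}. Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions}\label{sec:definitions}

An instance consists of a bipartite graph $G$ between a set $\Ccal$ of caches and a set $\Ucal$ of users, a catalog $\Scal$ of contents, capacities $\kappa(c)\in\Z_{\ge0}$, and rational demands $\alpha_{u,s}\ge0$. In \cite{gmt,ps} the demands are given as products $w(u)p_{u,s}$ of weights and probabilities. Every nonnegative matrix has this form, with $w(u)=\sum_s\alpha_{u,s}$. We say that a cache $c$ has $\kappa(c)$ \emph{slots}.

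An \emph{allocation} $A$ gives each content $s$ a \emph{pattern} $P_s\subseteq\Ccal$, so that each cache $c$ lies in at most $\kappa(c)$ patterns. Writing $N(P)$ for the set of users adjacent to a cache of $P$, its value is
\[
  \val(A)=\sum_{s\in\Scal}v_s(P_s),\qquad v_s(P)=\sum_{u\in N(P)}\alpha_{u,s}.
\]
The decision problem compares the maximum value with a given target.

The \emph{distance} between two allocations is the number of contents whose patterns differ. An \emph{extension} $I^+$ of an instance $I$ is obtained by increasing one capacity by one. We define $\sens_{\mathsf p}(k)$ as the supremum of the distance from $A$ to the nearest optimal allocation of $I^+$. The supremum is over all instances $I$, all optimal allocations $A$ of $I$, and all extensions with $\mathsf p(I^+)\le k$.

Two operations will adjust the parameters. \emph{Splitting users} replaces each user by one copy per content, which requests only that content. This gives $\lambda\le1$ and changes no function $v_s$. \emph{Splitting caches} replaces each cache $c$ by $\kappa(c)$ copies of capacity one and one copy of capacity zero. This gives $K\le1$ and preserves the optimum, and reuniting the copies turns optimal allocations into optimal allocations \cite[Lemma~6]{ps}. An extension is then carried out on the copy of capacity zero.

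Our lower bounds are certified by prices $\pi(c)>0$. The \emph{surplus} of a pattern $P$ for a content $s$ is $v_s(P)-\sum_{c\in P}\pi(c)$. Let $\sigma_s$ be its maximum, and call the patterns attaining it the \emph{options} of $s$. Summing over the contents gives
\begin{equation}\label{eq:price}
  \val(A)\le\sum_{s\in\Scal}\sigma_s+\sum_{c\in\Ccal}\pi(c)\kappa(c).
\end{equation}
Equality holds if and only if every content uses an option and every cache is full. We then call $A$ \emph{tight}. If a tight allocation exists, the optimal allocations are exactly the tight ones.

A nonempty multiset of vectors is \emph{minimal zero-sum} if it sums to zero and no nonempty proper submultiset does. In any ordering of such a multiset, the sums of the nonempty prefixes are distinct. The main theorem uses three classical results.

\begin{theorem}\label{thm:tools}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
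\item \textup{(Steinitz lemma \cite{gs})} Vectors in $[-\Delta,\Delta]^h$ with sum zero can be ordered so that all prefix sums lie in $[-h\Delta,h\Delta]^h$.
\item \textup{(Behrend \cite{behrend})} For every odd prime $p$ there is a set $B\subseteq\Z_p$ of size at least $p\,2^{-O(\sqrt{\log p})}$ in which $x+y=2z$ implies $x=y=z$. It can be constructed in time $p^{O(1)}$.
\item \textup{(Bene\v s \cite{benes})} Every permutation of $\{0,1\}^d$ is a product of $2d-1$ permutations, each of which changes at most one coordinate of every point. The factors can be found in time $2^{O(d)}$.
\end{enumerate}
\end{theorem}

\section{The main theorem: sensitivity by the number of users}\label{sec:main}

We begin with the upper bound. Fix a vertex cover $\Ccal_0\cup\Ucal_0$ of $G$, with $\Ccal_0\subseteq\Ccal$ and $\Ucal_0\subseteq\Ucal$. The case to keep in mind is $\Ccal_0=\emptyset$ and $\Ucal_0=\Ucal$. The \emph{goods} are the caches in $\Ccal_0$ and the nonempty subsets of $\Ucal_0$. A \emph{plan} consists of the following data.
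\begin{itemize}[itemsep=0pt]
\item A label for every slot, saying that it is idle or that it produces one unit of a good. A slot of $c\in\Ccal_0$ may produce the good $c$. A slot of $c\notin\Ccal_0$ may produce any nonempty subset of $N(c)\subseteq\Ucal_0$.
\item A multiset of \emph{merges}. A merge consumes one unit each of two disjoint nonempty sets $X,Y\subseteq\Ucal_0$ and produces one unit of $X\cup Y$.
\item A label $(P,R)$ for every content $s$, with $P\subseteq\Ccal_0$ and $R\subseteq\Ucal_0$. The content consumes one unit of each good in $P$, and one unit of the good $R$ if $R\ne\emptyset$. It earns $\sum_{u\in N(P)\cup R}\alpha_{u,s}$.
\end{itemize}
A plan must be \emph{balanced}: every good is produced as often as it is consumed. Its value is the sum of the earnings.

\begin{lemma}\label{lem:plans}
Every plan yields an allocation of at least the same value. Every allocation yields a plan of the same value in which empty slots are idle, every merge and every occupied slot belongs to one content, and each content is balanced together with its own slots and merges. No content owns two equal merges.
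\end{lemma}

\begin{proof}
Given a plan, match the producers of each good bijectively with its consumers. Start at a content with label $(P,R)$ and pass to the producers of its goods. Whenever a merge is reached, continue with both of its inputs. The sets shrink, so the process ends. It reaches one slot of each cache in $P$, and further slots whose labels partition $R$. Different contents reach different slots, because every producer has just one consumer. Store each content in the caches of the slots it reaches. It is then seen by all of $N(P)\cup R$.

Conversely, given an allocation, put every stored copy in its own slot. For a content $s$, let $P=P_s\cap\Ccal_0$ and $R=N(P_s\setminus\Ccal_0)$. Its slot in $c\in P$ produces $c$. Assign each user of $R$ to one adjacent cache of $P_s\setminus\Ccal_0$. The slot of $s$ in such a cache produces the set of users assigned to it, or is idle if there are none. Merge these sets one after another to obtain $R$.
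\end{proof}

A \emph{move} relabels one slot, relabels one content, adds one merge, or deletes one merge. Its \emph{effect} is the change that it causes in production minus consumption. This is a vector with entries in $\{-1,0,1\}$, indexed by the goods.

\begin{lemma}\label{lem:moves}
Suppose that every minimal zero-sum multiset of effects has at most $D$ members. Then every optimal allocation $A$ of $I$ is within distance $D$ of an optimal allocation of any given extension $I^+$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the plan obtained from $A$, viewed as a plan for $I^+$. By Lemma~\ref{lem:plans}, it is optimal among the plans in which the new slot is idle. Any plan $\Pi'$ for $I^+$ arises from $\Pi$ by one move for each label that differs and one move for each merge in the symmetric difference of the two multisets. Any part of these moves with total effect zero can be applied to $\Pi$ by itself and gives a plan. The changes in value are additive over the moves.

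Choose an optimal $\Pi'$ with the fewest moves. Suppose that the moves split into two nonempty parts, each with total effect zero. One part does not touch the new slot, so it does not increase the value of $\Pi$. Applying only the other part gives an optimal plan with fewer moves, a contradiction. Hence there are no moves, or their effects are minimal zero-sum. In both cases there are at most $D$ moves.

Call a content \emph{affected} if a move relabels it, relabels one of its slots, or deletes one of its merges. At most $D$ contents are affected. Each unaffected content, with its slots and merges, is a balanced part of $\Pi'$. Removing all these parts leaves a plan for the affected contents on the remaining slots. Turn that plan into an allocation by Lemma~\ref{lem:plans}, and keep the patterns of the unaffected contents. The result has at least the value of $\Pi'$, so it is optimal.
\end{proof}

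Call a set $X\subseteq\Ucal_0$ a \emph{middle} good if $|\Ucal_0|/3<|X|<2|\Ucal_0|/3$. All other goods, including those in $\Ccal_0$, are \emph{extreme}. The entropy bound $\sum_{i\le m/3}\binom mi\le\theta^m$ shows that the number $h$ of extreme goods satisfies
\begin{equation}\label{eq:h}
  h\le|\Ccal_0|+2\theta^{|\Ucal_0|}.
\end{equation}
The disjoint union of two middle goods is extreme. Therefore \emph{every move involves at most two middle goods}.

\begin{lemma}\label{lem:length}
If $|\Ccal_0|+|\Ucal_0|\le k$, then every minimal zero-sum multiset of effects has $2^{O(k\theta^k)}$ members.
\end{lemma}

\begin{proof}
Project the effects onto the middle coordinates. The projections have $\ell_1$-norm at most $2$ and sum to zero. Partition the multiset into groups whose projections are minimal zero-sum.

Order the projections in one group as follows. Start with any of them. If the current prefix sum $y$ is nonzero, the remaining vectors sum to $-y$, so one of them has the opposite sign to $y$ in some coordinate. Take it next. If $\|y\|_1\le2$, the new prefix sum has norm at most $2+2-2=2$. Thus the prefix sums are distinct integer vectors of norm at most $2$ in dimension at most $2^k$. Each is a sum of two vectors that are zero or signed unit vectors, so the group has at most $\Delta=(2^{k+1}+1)^2$ members.

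The total effects of the groups vanish on the middle coordinates. On the extreme coordinates they form a minimal zero-sum multiset in $[-\Delta,\Delta]^h$. By Theorem~\ref{thm:tools}(a) there are at most $(2h\Delta+1)^h$ groups. By \eqref{eq:h}, the total size is at most $\Delta(2h\Delta+1)^h=2^{O(k\theta^k)}$.
\end{proof}

We turn to the lower bound. Pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ of disjoint subsets of $[m]$ form a \emph{separated family} if
\[
  X_i\cap Y_j=\emptyset\ \text{ and }\ X_i\cup Y_j=X_l\cup Y_l
  \qquad\Longrightarrow\qquad i=j=l.
\]
In particular the sets $X_i$ are distinct, as are the sets $Y_i$ and the unions $X_i\cup Y_i$. The next lemma is the hashing construction of Coppersmith and Winograd \cite{cw}; see also Fu and Kleinberg \cite{fk}. We include the proof for the form that we need.

\begin{lemma}\label{lem:separated}
For every positive multiple $m$ of $3$, there is a separated family of at least $\theta^{m-O(\sqrt m)}$ pairs on $[m]$. It can be found in time $2^{O(m^2)}$.
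\end{lemma}

\begin{proof}
Let $m=3q$ and $E=\binom{2q}{q}$. Choose a prime $p\in[6E,12E]$, and take $B\subseteq\Z_p$ from Theorem~\ref{thm:tools}(b). Choose $a,b,r_1,\dots,r_m\in\Z_p$ independently and uniformly, and write $r(X)=\sum_{i\in X}r_i$. Call an ordered pair $(X,Y)$ of disjoint $q$-sets \emph{alive} if
\[
  a+r(X),\qquad b+r(Y),\qquad \tfrac12\bigl(a+b+r(X\cup Y)\bigr)
\]
all lie in $B$. The third number is the average of the first two, so for an alive pair all three are equal. For every fixed $r$, a given pair is therefore alive with probability $|B|/p^2$. In particular, $r$ remains uniform when we condition on this event.

Two different pairs \emph{clash} if they have the same first set, the same second set, or the same union. A pair clashes with fewer than $3E$ others. If clashing pairs $(X,Y)$ and $(X',Y')$ are both alive, then all six numbers agree, so $r(X)=r(X')$ and $r(Y)=r(Y')$. At least one of these equations is nontrivial and has probability $1/p$. Given that a pair is alive, it thus clashes with no alive pair with probability at least $1/2$. Keep exactly the alive pairs that clash with no alive pair. Their expected number is at least
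\[
  \binom{3q}{q}E\cdot\frac{|B|}{2p^2}\ \ge\ \binom{3q}{q}\frac{|B|}{24p}\ \ge\ \theta^{m-O(\sqrt m)}.
\]
Suppose that, among the kept pairs, $X_i$ and $Y_j$ partition $X_l\cup Y_l$. Then $(X_i,Y_j)$ is alive. It cannot clash with any of the pairs $i,j,l$, so it equals all three. Trying all $p^{m+2}$ choices gives the time bound.
\end{proof}

The users of our instances are the points of $[m]$, six further users $u_0,\dots,u_5$, and a set $Z$ of $\lceil\log_2(4d^2)\rceil$ more users, where $d=m+3$. Thus
\begin{equation}\label{eq:users}
  U=m+O(\log m).
\end{equation}
Different caches will have different neighborhoods, and we identify a cache with its neighborhood. Let $\mathcal Q$ be the $d$-dimensional cube of all sets $T$ with $u_0\in T\subseteq[m]\cup\{u_0,u_1,u_2,u_3\}$.

\begin{lemma}\label{lem:wiring}
Let some members of $\mathcal Q$, called terminals, be partitioned into nonempty classes, called pools. In time $2^{O(m)}$ one can construct vertex-disjoint trees, one containing each pool, with the following properties. Every vertex is a set of users containing $u_0$. Adjacent vertices differ in exactly one user. Every vertex other than a terminal contains $u_4$.
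\end{lemma}

\begin{proof}
Take a permutation of $\mathcal Q$ that permutes each pool cyclically, and factor it by Theorem~\ref{thm:tools}(c). Applying the factors in turn moves each terminal $T$ to its successor along a walk $W_T$ in $\mathcal Q$ with $2d$ positions. At any one time the walks are at different vertices. Hence each vertex lies on at most $2d$ walks, and each walk meets fewer than $4d^2$ others. Greedily choose sets $Z_T\subseteq Z$ so that walks that meet receive different sets.

For each terminal $T$ take the sets
\[
  T,\qquad T\cup\{u_4\}\cup Z'\quad(Z'\subseteq Z),\qquad T'\cup\{u_4,u_5\}\cup Z_T\quad(T'\in W_T).
\]
No set is taken for two terminals. Under changes of a single user, the sets taken for $T$ are connected, and the last set along $W_T$ is adjacent to a set taken for the successor of $T$. So the sets taken for one pool are connected, and we choose a spanning tree on them.
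\end{proof}

A \emph{system} consists of integer variables $x_j\in\{0,\dots,M_j\}$ and equations $\sum_ja_{ij}x_j=b_i$, where all $a_{ij}$ and $b_i$ are nonnegative integers and the matrix $(a_{ij})$ has no zero row or column. We regard $x_j$ as having $a_{ij}$ \emph{occurrences} in equation $i$. The \emph{size} of the system is the total number of occurrences.

\begin{lemma}\label{lem:encoding}
Given a system of size $n$ and a separated family of $n$ pairs on $[m]$, one can construct an instance with $m+O(\log m)$ users, at most $2^U$ caches, demands in $\{0,1,2,3\}$, and integer prices, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Each occurrence of $x_j$ has $M_j$ identical contents. They have exactly two options: a pair of caches not adjacent to $u_3$, and a single cache adjacent to $u_3$.
\item In a tight allocation, the number of these contents that use the pair is the same number $x_j$ for all occurrences of the variable, and $x$ solves the system. Every solution arises from a tight allocation.
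\item Each $b_i$ is the capacity of one cache and enters the construction nowhere else.
\end{enumerate}
The time is polynomial in $2^m$, $\sum_jM_j$ and the length of the system.
\end{lemma}

\begin{proof}
\emph{Caches.} Assign to each occurrence $g$ its own pair $(X_g,Y_g)$, and create the terminals
\[
  T^1_g=X_g\cup\{u_0,u_1\},\qquad
  T^2_g=Y_g\cup\{u_0,u_2\},\qquad
  T^3_g=X_g\cup Y_g\cup\{u_0,u_1,u_2,u_3\}.
\]
These $3n$ sets are distinct. We partition them into pools, each with a \emph{quota}. For each equation $i$, the terminals $T^1_g$ of its occurrences form a pool with quota $b_i$. For each variable $x_j$, order its occurrences cyclically. If $g'$ follows $g$, where possibly $g'=g$, then $\{T^2_g,T^3_{g'}\}$ is a pool with quota $M_j$.

The caches are the vertices of the trees from Lemma~\ref{lem:wiring}. Root each tree, and give the root the quota of the pool as its capacity. All other caches have capacity $L=2n\max_jM_j$.

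Put $\omega(u_3)=\omega(u_4)=2$, and $\omega(u)=1$ for all other users. The price of a cache $T$ is $\sum_{u\in T}\omega(u)$. If a pattern contains $\mu_u$ caches adjacent to $u$, its surplus for a content $s$ is
\begin{equation}\label{eq:surplus}
  \sum_{u\in\Ucal}\bigl(\alpha_{u,s}\min\{\mu_u,1\}-\omega(u)\mu_u\bigr).
\end{equation}
Note that $\mu_{u_0}$ is the number of caches in the pattern. Demands not specified below are zero.

\emph{Contents of a tree edge.} For each tree edge between $T$ and $T\cup\{v\}$, create $L$ contents with demand $\omega(u)+1$ at each $u\in T$ and demand $\omega(v)$ at $v$. The term of $u\in T$ in \eqref{eq:surplus} is largest exactly for $\mu_u=1$. The term of $v$ is largest exactly for $\mu_v\le1$, and every other term exactly for $\mu_u=0$. Since $u_0\in T$, all terms are largest precisely when the pattern is the single cache $T$ or the single cache $T\cup\{v\}$. These are the options.

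\emph{Contents of an occurrence.} For each occurrence $g$ of $x_j$, create $M_j$ contents with demand $3$ on $D_g=X_g\cup Y_g\cup\{u_0,u_1,u_2\}$ and demand $1$ at $u_3$. The surplus of a pattern is $2|D_g|$ minus a sum of nonnegative losses. A user $u\in D_g$ loses $2$ if $\mu_u=0$, and $\mu_u-1$ otherwise. The user $u_3$ loses $\max\{2\mu_{u_3}-1,0\}$. Any other user loses $\omega(u)\mu_u$.

Consider a pattern with total loss at most $1$. It serves all of $D_g$ and has at most two caches. It does not serve $u_4$, so these caches are terminals.
\begin{itemize}[itemsep=0pt]
\item Suppose that it has one cache. This cache contains $u_1$ and $u_2$, so it is some $T^3_{g'}$. Then $u_3$ loses $1$ and no other user loses anything. Hence $X_{g'}\cup Y_{g'}=X_g\cup Y_g$, and $g'=g$.
\item Suppose that it has two caches. Then $u_0$ loses $1$ and no other user loses anything. So the pattern serves $u_1$ and $u_2$ but not $u_3$, and it has the form $\{T^1_{g'},T^2_{g''}\}$. Moreover $X_{g'}$ and $Y_{g''}$ partition $X_g\cup Y_g$. As the family is separated, $g'=g''=g$.
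\end{itemize}
Both $\{T^1_g,T^2_g\}$ and $\{T^3_g\}$ have loss exactly $1$, so they are the options. This proves (i), and (iii) is clear.

\emph{Tight allocations.} In a tight allocation, the contents of the edges of a tree occupy $L$ slots of that tree per edge. This is its total capacity minus its quota. Hence the contents of occurrences occupy exactly as many slots of each pool as its quota. Let $y_g$ be the number of contents of $g$ that use the pair. The pool $\{T^2_g,T^3_{g'}\}$ gives $y_g+(M_j-y_{g'})=M_j$, so all occurrences of a variable have a common value $x_j$. The pool of equation $i$ then gives $\sum_ja_{ij}x_j=b_i$.

Conversely, given a solution, place the contents of the occurrences accordingly, so that every quota is met. For a non-root cache $c$, let $z_c\le L$ be the number of slots that they occupy in the subtree rooted at $c$. Of the $L$ contents of the edge above $c$, put $z_c$ in the parent and $L-z_c$ in $c$. Every non-root cache then holds $L$ contents, and every root holds its quota. This proves (ii).
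\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\vc(G)\le U\le U+K$, we have $\sens_{U+K}(k)\le\sens_U(k)\le\sens_{\vc}(k)$. Lemmas~\ref{lem:moves} and~\ref{lem:length} bound the last quantity by $2^{O(k\theta^k)}$.

For the lower bound, use \eqref{eq:users} to choose a multiple $m=k-O(\log k)$ of $3$ for which there are at most $k-1$ users. Lemma~\ref{lem:separated} gives a separated family of $3t+1$ pairs with $t\ge\theta^{k-O(\sqrt k)}$. Apply Lemma~\ref{lem:encoding} to the system
\[
  x_0=b,\qquad 2x_{j-1}+x_j=2^j\quad(1\le j\le t),\qquad x_j\in\{0,\dots,2^j\},
\]
which has size $3t+1$. The instance for $b=1$ is an extension of the instance for $b=0$.

Both systems have a unique solution. For $b=0$ it has $x_j=0$ for even $j$ and $x_j=2^j$ for odd $j$. For $b=1$ the parities are exchanged. Hence all optimal allocations of both instances are tight. The $2^t$ contents of the occurrence of $x_t$ all use the pair in one instance and all use the single cache in the other. So every optimal allocation of the first instance has distance at least $2^t$ from every optimal allocation of the second. Splitting caches preserves this conclusion and gives $U+K\le k$.
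\end{proof}

\section{Consequences for the other parameters, running times and kernels}\label{sec:consequences}

A multi-hypergraph on $[n]$ is \emph{$D$-regular} if every point lies in exactly $D$ edges, counted with multiplicity. Alon and V\~u \cite{av} proved that for some $D=n^{(1/2+o(1))n}$ there is a $D$-regular multi-hypergraph on $[n]$ in which no nonempty proper submultiset of the edges is regular.

\begin{proof}[Proof of Theorem~\ref{thm:caches}]
For the upper bounds, apply Lemma~\ref{lem:moves} with $\Ccal_0=\Ccal$ and $\Ucal_0=\emptyset$. The effects lie in $\{-1,0,1\}^C$. Let $M$ be the matrix with all these vectors as columns, and let $x$ be the multiplicity vector of a minimal zero-sum multiset. By Cramer's rule and Hadamard's inequality, every extreme ray of the cone $\{y\ge0:My=0\}$ has an integer generator with at most $C+1$ nonzero entries, each at most $C^{C/2}$. By Carath\'eodory's theorem, $x$ is a nonnegative combination of at most $3^C$ such generators. By minimality, no coefficient exceeds $1$. Thus $\|x\|_1\le3^C(C+1)C^{C/2}$.

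For the lower bounds, take the multi-hypergraph of Alon and V\~u. Create caches $c_0,\dots,c_n$ of price $1$, and caches $q_j$ of price $2^j$ for $0\le j\le\log_2(n+1)$. Create a user with neighborhood $\{c_i,q_j\}$ for every $i$ and $j$, and a user with neighborhood $\{q_j\}$ for every $j$.

Each edge $E$ gets a content with the set $P=\{c_i:i\in E\}$, and for one distinguished edge we add $c_0$ to $P$. There are $D$ further contents with $P=\{c_1,\dots,c_n\}$. For each of these contents, let $Q$ be the set of caches $q_j$ whose prices sum to $|P|$. The content has demand $n+2$ at every user $\{c_i,q_j\}$ with $c_i\in P$ and $q_j\in Q$. A pattern serves all these users if and only if it contains $P$ or $Q$, and missing one of them costs more than the price $|P|$. So the options are $P$ and $Q$.

Let $L$ be the number of contents so far. Give each $q_j$ capacity $L$, and add $L$ contents with demand $2^j$ at the user $\{q_j\}$. Their options are $\emptyset$ and $\{q_j\}$, so they can fill any space left in $q_j$. Give $c_1,\dots,c_n$ capacity $D$, and give $c_0$ capacity $b\in\{0,1\}$.

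In a tight allocation, the edges whose contents use $P$ form a regular submultiset, so they are none or all of the edges. The cache $c_0$ forces the first case for $b=0$ and the second for $b=1$. Both cases extend to tight allocations. Thus at least $D$ contents move. Since $C=n+O(\log n)$ and $U=O(n\log n)$, we have $D=C^{(1/2+o(1))C}$ and $D=2^{\Omega(C+U)}$. Splitting users gives the bound for $C+\lambda$.
\end{proof}

The running times use three more known results. A nonnegative integer combination of vectors in $\{-1,0,1\}^d$ is also such a combination of $O(d\log d)$ of them \cite{es}. A mixed-integer linear program with $t$ integer variables can be solved in time $t^{O(t)}$ times a polynomial in its length \cite{lenstra,kannan}. The existence of a perfect matching with a prescribed weight can be decided in randomized time polynomial in the size of the graph and in the largest of its nonnegative integer edge weights \cite{mvv}.

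\begin{proof}[Proof of Corollary~\ref{cor:time}]
Truncate all capacities at $|\Scal|$, and use plans with $\Ccal_0=\emptyset$ and $\Ucal_0=\Ucal$. Introduce a $0$--$1$ variable for each possible label of each slot and content, and an integer multiplicity for each of the at most $3^U$ merges. The equations say that each slot and content has one label and that each good is balanced. By Lemma~\ref{lem:plans}, maximizing the value solves \HomNC{}.

(a) The merges enter only through their total effect, which has dimension less than $2^U$. Hence some optimal plan uses $O(U2^U)$ different merges. Try all $2^{O(U^22^U)}$ choices for them. For fixed integer multiplicities, the matrix of the label variables is totally unimodular: after negating the slot equations, every column has at most one entry $1$ and at most one entry $-1$. The label variables may therefore be continuous. Each choice leaves a mixed-integer program with $O(U2^U)$ integer variables, and the bound follows.

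(b) By Lemma~\ref{lem:plans}, we may write each multiplicity as a sum of $|\Scal|$ variables in $\{0,1\}$. Let $n=(2^U|I|)^{O(1)}$ be the total number of variables. Set aside the balance equations $F_0=0,\dots,F_{h-1}=0$ of the extreme goods, where $h\le2\theta^U$. Each variable occurs in at most two of the remaining equations, with coefficients $\pm1$.

We apply a standard reduction to perfect matching; compare \cite{ll}. Give each variable $x$ with no remaining occurrence an equation $x+x'=1$ with a new $0$--$1$ variable $x'$. Take two copies of the equations, sharing the variables that occur once. Now every variable occurs twice, and the solutions, restricted to the first copy, are exactly the previous ones. After writing $-x=(1-x)-1$, each equation says that exactly $b$ of its $d$ literals are true. Here $0\le b\le d$, because a plan exists. Represent the equation by one \emph{port} per literal and $d-b$ vertices adjacent to all its ports. Join the two ports of a variable by a new path, with three edges if the two literals are equal and two edges otherwise. Declare a literal true when its port is matched along the path. The perfect matchings then yield exactly the solutions.

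Each $F_i$, and the value $F_h$ of the plan, is an affine function of the matching. Since $|F_i|\le n$ for $i<h$, the equation
\[
  \sum_{i=0}^{h}(2n+1)^iF_i=(2n+1)^hv
\]
holds for an integer $v$ if and only if $F_0=\dots=F_{h-1}=0$ and $F_h=v$. This equation prescribes the weight of a perfect matching. The edge weights are bounded in absolute value by $n^{O(h)}(W+1)$, and adding a constant to all of them makes them nonnegative. Test each $v\in\{0,\dots,W\}$, repeating the tests to make the total error small.

(c) Encode a formula with $n$ clauses by an equation $x+\bar x=1$ for each variable and an equation $l_1+l_2+l_3+y=3$, with a new $y\in\{0,1,2\}$, for each clause. This system has size $O(n)$. Lemmas~\ref{lem:separated} and~\ref{lem:encoding} produce, in time $n^{O(\log n)}$, an instance of size $n^{O(1)}$ with $\theta^U\le n^{1+o(1)}$. It attains the bound \eqref{eq:price} if and only if the formula is satisfiable. The assumed algorithm decides this in time $\exp\bigl(n^{\log\eta/\log\theta+o(1)}\bigr)$.
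\end{proof}

For the kernel bound we store many formulas in the demands of a large catalog, while the network stays small. We use cross-composition \cite{bjk} in the following form. Suppose that any $t$ instances of 3-SAT on the same $\nu$ variables can be combined, in polynomial time, into one instance that is positive exactly when one of them is satisfiable and whose parameter is $(\nu+\log t)^{O(1)}$. Then there is no kernel polynomial in that parameter unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
We first add an objective to Lemma~\ref{lem:encoding}. Suppose that the system is solvable, and let $f_j:\{0,\dots,M_j\}\to\Z$ be concave, with increments $\delta_{j,i}=f_j(i)-f_j(i-1)$. Multiply all demands by $B=1+2\sum_{j,i}|\delta_{j,i}|$. For one occurrence of each $x_j$, subtract $\delta_{j,i}$ from the demand of $u_3$ for its $i$th content. Demands stay nonnegative. Before the subtraction, an allocation that is not tight lost at least $B$, so optimal allocations are still among the tight ones. Among those, the value is a known constant plus the increments of the contents that use the pair. By concavity it is best to choose the first $x_j$ contents. The optimum is therefore a known constant plus the maximum of $\sum_jf_j(x_j)$ over all solutions.

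Now let $\Phi_0,\dots,\Phi_{t-1}$ be formulas on the same $\nu$ variables. By repeating formulas, assume that $t=2^r$. Introduce bits for a truth assignment, and bits $\beta_1,\dots,\beta_r$ for the index of a formula. For each of the $O(\nu^3)$ possible clauses $\gamma$, introduce a bit $\epsilon_\gamma$ that equals $1$ exactly when the assignment violates $\gamma$, and an integer
\[
  z_\gamma=\epsilon_\gamma+\sum_{i=1}^r2^i\beta_i\in\{0,\dots,2t-1\}.
\]
Also introduce a bit for the product of every two bits in this sum.

These relations form a solvable system of size $n=(\nu+r)^{O(1)}$ with all $M_j\le2t$. Indeed, the negation of a bit is expressed by $x+\bar x=1$, and a product $y=xx'$ by $x+x'=2y+y'$ with a new bit $y'$. Horner's rule gives $z_\gamma$ through $r$ equations with coefficients at most $2$. A term on the wrong side of an equation is moved across by means of a complementary variable with $x_j+\bar x_j=M_j$.

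Let $\tau_\gamma(z)=-1$ if $z$ is odd and $\gamma$ is a clause of $\Phi_{\lfloor z/2\rfloor}$, and let $\tau_\gamma(z)=0$ otherwise. The maximum of $\sum_\gamma\tau_\gamma(z_\gamma)$ is $0$ if some formula is satisfiable, and negative otherwise. Write
\[
  \tau_\gamma(z_\gamma)=\bigl(\tau_\gamma(z_\gamma)-z_\gamma^2\bigr)+z_\gamma^2 .
\]
The second differences of $\tau_\gamma$ are at most $2$, so the bracket is concave in $z_\gamma$. The last term is a linear function of the bits and their products. Thus the objective is a sum of concave functions of single variables.

For the separated family take $m=2\lceil\log_2n\rceil$, and let $X_i$ and $Y_i$ encode $i-1$ in binary in the first and second half of $[m]$. The construction takes time polynomial in $\nu$ and $t$, and it gives $C\le2^U=n^{O(1)}$. This is a cross-composition for the parameter $2^U$, and hence also for $2^{\vc(G)}$, $C$ and $C+U$. All capacities are polynomial in $\nu$ and $t$, so we may split caches to cover $2^{U+K}$. Splitting users covers $C+\lambda$.
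\end{proof}

\section{Conclusion}\label{sec:conclusion}

A network with $U$ users can have $2^U$ kinds of caches, but its caching problem is a matching problem with only $O(\theta^U)$ additional constraints, and it can encode arbitrary systems of nearly that size. This fixes the sensitivity at $\exp(\theta^{U+o(U)})$. It also separates the six equivalent parameterizations of \HomNC{} into two groups: the logarithm of the sensitivity is nearly linear for three of them and exponential for the other three.

We have not determined the best base $\eta$ for a running time of the form $\exp(\eta^{U+o(U)})|I|^{O(1)}$. Corollary~\ref{cor:time} achieves $\eta=2$, and excludes $\eta<\theta$ under the stated assumption on 3-SAT. For the parameter $C+U$, a factor of $\log k$ remains between our bounds on the logarithm of the sensitivity. Finally, our examples concern exact optimality, and it would be interesting to know how the answer changes when a small loss in hit rate is accepted.

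\begin{thebibliography}{99}\small

\bibitem{av} N. Alon, V. H. V\~u, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997).

\bibitem{behrend} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Natl. Acad. Sci. USA 32 (1946).

\bibitem{benes} V. E. Bene\v s, Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

\bibitem{bjl} S. Berndt, K. Jansen, A. Lassota, Tightness of sensitivity and proximity bounds for integer linear programs, in: Proc. SOFSEM, 2021.

\bibitem{slice} J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin, C. Umans, On cap sets and the group-theoretic approach to matrix multiplication, Discrete Anal. 2017:3.

\bibitem{bjk} H. L. Bodlaender, B. M. P. Jansen, S. Kratsch, Kernelization lower bounds by cross-composition, SIAM J. Discrete Math. 28 (2014).

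\bibitem{cgst} W. Cook, A. M. H. Gerards, A. Schrijver, \'E. Tardos, Sensitivity theorems in integer linear programming, Math. Program. 34 (1986).

\bibitem{cw} D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, J. Symbolic Comput. 9 (1990).

\bibitem{cpp} M. Cygan, M. Pilipczuk, M. Pilipczuk, Known algorithms for edge clique cover are probably optimal, SIAM J. Comput. 45 (2016).

\bibitem{ehk} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, Faster algorithms for integer programs with block structure, in: Proc. ICALP, 2018.

\bibitem{es} F. Eisenbrand, G. Shmonin, Carath\'eodory bounds for integer cones, Oper. Res. Lett. 34 (2006).

\bibitem{fk} H. Fu, R. Kleinberg, Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication, in: Proc. APPROX/RANDOM, 2014.

\bibitem{gmt} R. Ganian, F. Mc Inerney, D. Tsigkari, Parameterized complexity of caching in networks, in: Proc. AAAI, 2025. arXiv:2412.16585.

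\bibitem{gs} V. S. Grinberg, S. V. Sevast'yanov, Value of the Steinitz constant, Funct. Anal. Appl. 14 (1980).

\bibitem{kannan} R. Kannan, Minkowski's convex body theorem and integer programming, Math. Oper. Res. 12 (1987).

\bibitem{ll} A. Lassota, K. Ligthart, Parameterized algorithms for matching integer programs with additional rows and columns, arXiv:2503.05548 (2025).

\bibitem{lenstra} H. W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983).

\bibitem{mattson} R. L. Mattson, J. Gecsei, D. R. Slutz, I. L. Traiger, Evaluation techniques for storage hierarchies, IBM Syst. J. 9 (1970).

\bibitem{mvv} K. Mulmuley, U. V. Vazirani, V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987).

\bibitem{ps} J. Pint\'er, R. Stangl, Homogeneous network caching is fixed-parameter tractable parameterized by the number of caches, arXiv:2604.17546 (2026).

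\bibitem{femto} K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, G. Caire, FemtoCaching: wireless content delivery through distributed caching helpers, IEEE Trans. Inform. Theory 59 (2013).

\end{thebibliography}

\end{document}
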